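# The Cost of 100% Coverage in Quantile Estimation for Models Monotone Along Coordinate Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Fu (2001) showed that about $(2d/c)^d$ simulation runs estimate a quantile of a monotone model with $d$ independent inputs with 100% coverage, where $c$ is the tolerance on the probability scale. Their definition of monotonicity, which their Value-at-Risk example requires, lets the direction in one input depend on the other inputs. We prove that for this class, at a fixed quantile level, their count is optimal among fixed designs up to the constant inside the parentheses.

Precisely, let $r$ be the level and $q=\min(r,1-r)$. Suppose the inputs are uniform, $d\ge2$ and $c\le q/72$. Then every fixed design needs at least $(dq/(5000c))^d$ runs, and every adaptive procedure needs at least $c/q$ times that number. We also give a fixed design with at most $q^{-1}(41dq/c)^d$ runs and an adaptive procedure with at most $3c(8d/c)^d$ runs. The hard models are built from a race between exponential clocks.

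## 1 Introduction

Simulation estimates of a quantile, such as the Value-at-Risk (VaR) of a portfolio, normally miss their target with a small positive probability. Jin and Fu (2001) found that monotonicity of the model can remove this probability at a finite sample size. They stratify each of the $d$ inputs into $n$ strata and run the model on all $n^d$ combinations. Coverage is 100% once $n>2d/c$. The cost grows like $d^d$, and it is natural to ask whether this comes from the product grid or from the guarantee itself.

Most related work on simulation quantiles concerns variance reduction and limit theory, as in Avramidis and Wilson (1998) and Dong and Nakayama (2017). Gu and Rey (2024) obtained optimal deterministic rates for Lipschitz models in fixed dimension. The work closest to ours treats functions that are nondecreasing in every input. For these, Papageorgiou (1993) placed the worst-case integration error from $N$ values between constant multiples of $d^{-1}N^{-1/d}$ and $dN^{-1/d}$. Hinrichs, Novak and Woźniakowski (2011) proved that order $2^d$ values are needed at fixed accuracy; see also Kunsch (2018). For binary outputs, Bai et al. (2025) showed that the undetermined volume decays at best like $N^{-1/d}$ for fixed designs and $N^{-1/(d-1)}$ for adaptive ones. Their lower bounds contain a factor $1/(d-1)!$.

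Jin and Fu's class is larger. It asks only for monotonicity in each input when the others are held fixed. Their VaR model is a function of a product $x_1x_2$ in which $x_2$ takes both signs, so the direction in $x_1$ does change. The best lower bounds we know for this class are those inherited from nondecreasing functions. At fixed accuracy they leave a gap between $2^d$ and roughly $d^d$. We close this gap at its upper end.

Let $\mu$ be the uniform distribution on $Q=[0,1]^d$. Call a Borel function $h:Q\to\mathbb R$ **line-monotone** if it is monotone on every axis-parallel line, in a direction that may depend on the line. Let $F$ be the c.d.f. of $h$ under $\mu$, and let $\xi_r=\min\{y:F(y)\ge r\}$. Throughout,

$$q=\min(r,1-r),\qquad 0<c<q.$$

A *procedure* draws a random seed, evaluates $h$ at finitely many points (the *runs*), and returns an estimate $\widehat\xi$. It has **100% coverage** if $P[|\widehat\xi-\xi_r|\le\varepsilon]=1$ for every line-monotone $h$ and every $\varepsilon>0$ such that

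$$\min\{F(\xi_r+\varepsilon)-r,\ r-F(\xi_r-\varepsilon)\}\ge c. \tag{1}$$

Let $N^{\rm ad}$ be the least worst-case number of runs of such a procedure when each point may depend on earlier outputs. Let $N^{\rm fix}$ be the corresponding number for *fixed designs*, whose points depend only on the seed.

Our contributions, for $d\ge2$, are the following.

- **Lower bounds.** If $c\le q/72$, then
$$N^{\rm fix}\ge\Big(\frac{dq}{5000c}\Big)^d,\qquad N^{\rm ad}\ge\frac cq\Big(\frac{dq}{5000c}\Big)^d.$$
For every $c<q$ we also have $N^{\rm ad}\ge(\kappa d)^d$, with $\kappa>0$ depending on $r$ and $c$.

- **Matching upper bounds.** In the range $c\le q/72$ and for fixed $r$, both $(N^{\rm fix})^{1/d}$ and $(N^{\rm ad})^{1/(d-1)}$ are of order $d/c$. In the same range, a design for tail quantiles shows that $(N^{\rm fix})^{1/d}$ is of order $dq/c$, with absolute constants, whenever $q\ge2^{-d}$.

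- **Integration.** For line-monotone functions with values in $[0,1]$, the optimal deterministic integration error from $N$ values is of order $\min\{1,dN^{-1/d}\}$, with absolute constants.

Section 2 contains the preliminary results. Section 3 constructs the hard models and proves the lower bounds, and Section 4 gives the new estimators. Section 5 discusses VaR and Section 6 concludes. One longer proof is in the appendix.

## 2 Preliminary Results

### 2.1 Line-Monotone Sets

A *ray* is a subinterval of $[0,1]$ that is empty or contains $0$ or $1$. A Borel set is line-monotone if its indicator is, that is, if all its axis-parallel sections are rays. Complements of such sets are line-monotone. So are the sets $\{h\le y\}$ and $\{h<y\}$ for line-monotone $h$. Part (a) of the next lemma is a short form of Jin and Fu's coordinate-by-coordinate argument.

**Lemma 2.1:** Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be a product of probability measures on $[0,1]$, let $A$ be line-monotone, and let $0\le\eta\le1$.

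(a) If $|\nu_i(I)-|I||\le\eta$ for all $i$ and all rays $I$, then $|\nu(A)-\mu(A)|\le d\eta$.

(b) If $|\nu_i(I)-|I||\le\eta|I|$ for all $i$ and all rays $I$, then $(1-\eta)^d\mu(A)\le\nu(A)\le(1+\eta)^d\mu(A)$.

**Proof:** Replace the factors of $\mu$ by the $\nu_i$ one at a time. At step $i$, apply the hypothesis to each section of $A$ in direction $i$, and integrate over the other coordinates. □

For a finitely supported measure $\nu$, consider the estimator $\widehat\xi=\min\{y:\nu(h\le y)\ge r\}$. It has 100% coverage if, for all line-monotone $A$,

$$\mu(A)\ge r+c\ \Rightarrow\ \nu(A)\ge r,\qquad \mu(A)\le r-c\ \Rightarrow\ \nu(A)<r. \tag{2}$$

To see this, apply (2) to the sets $\{h\le\xi_r\pm\varepsilon\}$.

### 2.2 The Product Latin Hypercube Estimator

In Jin and Fu's design, $\nu_i$ puts mass $1/n$ on one uniform point in each of $n$ equal strata. Lemma 2.1(a) applies with $\eta=1/n$, and with $\eta=1/(2n)$ if midpoints are used instead. Thus $n>d/c$ suffices for (2), and

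$$N^{\rm fix}\le(\lfloor d/c\rfloor+1)^d\le(2d/c)^d. \tag{3}$$

Their appendix is written for fixed directions of monotonicity. The argument above confirms the guarantee for the whole line-monotone class.

### 2.3 Separated Systems

For $v\in\{-1,1\}^d$, write $x\preceq_v y$ if $v_i(y_i-x_i)\ge0$ for all $i$. Put $O_v(x)=\{y\in Q:x\preceq_v y\}$.

**Definition 2.1:** A *separated system* is a finite family of Borel subsets of $Q$, called *cells*, each with an *orientation* $v\in\{-1,1\}^d$, such that:

(a) a cell with orientation $v$ that contains $x$ also contains $O_v(x)$;

(b) any two points taken from different cells differ in at least two coordinates.

For $x$ in a cell with orientation $v$, write $O(x)=O_v(x)$. A Borel subset $A$ of the union of the cells is *admissible* if $O(x)\subset A$ for all $x\in A$.

By (b), the cells are disjoint and an axis-parallel line meets at most one of them. Hence **every admissible set is line-monotone**, and we may alter such a set within each cell independently.

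Associate with a line-monotone set $A$ the model $h_A=1_A$ if $r\ge1/2$, and $h_A=1-1_A$ if $r<1/2$. The next lemma applies the orthant argument of Hinrichs, Novak and Woźniakowski (2011) cell by cell.

**Lemma 2.2:** Let $A'\subset A$ be admissible sets with $\mu(A)\ge q+c$, and let $R=A\setminus A'$. Suppose $V>0$ and $\mu(R\cap O(x))\le V$ for all $x\in R$. On the model $h_A$, every procedure with 100% coverage almost surely makes at least

$$\frac{q-c-\mu(A')}{V}$$

runs in $R$.

**Proof:** Let $B$ be line-monotone with $|\mu(B)-q|\ge c$. The c.d.f. of $h_B$ satisfies $|F(0)-r|\ge c$, so (1) holds with $\varepsilon=1/3$. The quantile is $0$ in one of the cases $\mu(B)\ge q+c$ and $\mu(B)\le q-c$, and is $1$ in the other. No estimate is within $1/3$ of both.

Let $\mathcal B$ consist of all unions of $A'$ with finitely many sets $A\cap C\cap O_v(z)$, where $C$ is a cell, $v$ is its orientation, and $z\in Q$ has rational coordinates. This is a countable family of admissible sets. For almost every seed, the procedure is therefore correct simultaneously on $h_A$ and on every $h_B$ with $B\in\mathcal B$ and $\mu(B)\le q-c$.

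Fix such a seed, and let $x_1,\dots,x_m$ be the runs in $R$ on the model $h_A$. Suppose $\mu(A')+mV<q-c$. Let $x_l$ lie in the cell $C_l$ with orientation $v_l$. Choose rational points $z_l\preceq_{v_l}x_l$, and put

$$B=A'\cup\bigcup_{l=1}^m\big(A\cap C_l\cap O_{v_l}(z_l)\big).$$

If the $z_l$ are close enough to the $x_l$, then

$$\mu(B)\le\mu(A')+mV+\sum_l\mu\big(O_{v_l}(z_l)\setminus O_{v_l}(x_l)\big)\le q-c.$$

Moreover, $A'\subset B\subset A$ and every $x_l$ belongs to $B$. Thus $h_B=h_A$ at every run, and the procedure returns the same estimate for both models. This is a contradiction. □

## 3 Lower Bounds for Quantile Estimation

### 3.1 Small Tolerances

The following theorem is our main result.

**Theorem 3.1:** If $d\ge2$ and $0<c\le q/72$, then

$$N^{\rm fix}\ge\Big(\frac{dq}{5000c}\Big)^d,\qquad N^{\rm ad}\ge\frac cq\Big(\frac{dq}{5000c}\Big)^d.$$

Moreover, there is a single binary model, depending only on $(d,r,c)$, on which every procedure with 100% coverage almost surely makes at least the second number of runs.

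To apply Lemma 2.2, we need a set $R$ of substantial volume that is thin in the $\ell_1$ sense along each orthant $O(x)$. If its thickness is $\delta$, one run certifies at most a simplex of volume $\delta^d/d!$. A slab between level sets of $\sum_i x_i$ needs thickness of order $\sqrt d$ to have constant volume. By using all orientations at once, the next lemma obtains constant volume at a thickness *independent of the dimension*.

**Lemma 3.1:** Let $k\ge0$, $\theta>1$ and $0<a<b$, and put

$$H=\frac{\theta}{\theta-1}\log\frac ba,\qquad \alpha=\frac{e^{-\theta a}-e^{-\theta b}}{\theta}.$$

There is a separated system $\{D_v:v\in\{-1,1\}^k\}$ in $[0,1]^k$, in which $D_v$ has orientation $v$, and there are continuous functions $S_v$ on $[0,1]^k$, such that

$$S_v(y)-S_v(x)\ge\|y-x\|_1\quad\text{whenever }x\preceq_v y, \tag{4}$$

$$\sum_v\operatorname{vol}\{x\in D_v:0<S_v(x)<H\}\ge\alpha. \tag{5}$$

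For $k=0$, the cube is a single point of volume one.

The proof uses a race between exponential clocks. Such races underlie the spectral representation of de Haan (1984) and the random partitions of Buchbinder, Naor and Schwartz (2013) and Miller, Peng and Xu (2013). Here the rates are chosen so that the regions of decisive victory form a separated system.

**Proof:** For $t\in[0,1]$ define

$$\pi_{1}(t)=\frac{1+(\theta-1)t}{1+\theta},\qquad \pi_{-1}(t)=\pi_1(1-t)=1-\pi_1(t).$$

Put $p_v(x)=\prod_i\pi_{v_i}(x_i)$, so that $\sum_vp_v(x)=1$. Let $E_v$ be independent exponential variables with mean one, and set

$$W_v(x)=\frac{E_v}{p_v(x)},\qquad S_v(x)=\frac{\theta}{\theta-1}\log\frac{b}{W_v(x)},$$

$$D_v=\{x:W_w(x)>\theta W_v(x)\text{ for all }w\ne v\}.$$

*The sets $D_v$ form a separated system.* For $w\ne v$,

$$\frac{W_w(x)}{W_v(x)}=\frac{E_w}{E_v}\prod_{i:\,w_i\ne v_i}\frac{\pi_{v_i}(x_i)}{\pi_{-v_i}(x_i)}. \tag{6}$$

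Each factor in the product increases with $v_ix_i$. This gives property (a) of Definition 2.1. Each factor also lies in $[1/\theta,\theta]$, so changing one coordinate changes (6) by a factor of at most $\theta^2$. The ratio (6) exceeds $\theta$ on $D_v$ and is below $1/\theta$ on $D_w$. This gives property (b).

*Proof of (4).* We have $(\log\pi_1)'(t)=(\theta-1)/(1+(\theta-1)t)\ge(\theta-1)/\theta$. By symmetry, $v_i\,\partial_iS_v\ge1$ for every $i$.

*Proof of (5).* For fixed $x$, the $W_v(x)$ are independent exponential variables with rates $p_v=p_v(x)$. Hence

$$P[x\in D_v,\ a<W_v(x)<b]=\int_a^bp_ve^{-p_vt}e^{-\theta(1-p_v)t}\,dt\ge p_v\int_a^be^{-\theta t}\,dt=p_v\alpha.$$

The condition $a<W_v<b$ is equivalent to $0<S_v<H$. Summing over $v$ and integrating over $x$ shows that the left side of (5) has expectation at least $\alpha$. Some realization of the $E_v$ therefore satisfies (5). □

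We will mostly use the values

$$\theta=2,\quad a=0.1,\quad b=1.2,\qquad\text{for which}\quad H<5,\quad \alpha>1/3. \tag{7}$$

**Proof of Theorem 3.1:** We use two coordinates to set the probability level and place the system of Lemma 3.1 in the others.

*Step 1: The cells.* Apply the lemma with $k=d-2$ and the values (7). Let $s=\sqrt{q/8}\le1/4$, and define

$$C_v=(1-s,1]^2\times D_v,\qquad C_*=[0,3/4]^2\times[0,1]^{d-2}.$$

Give $C_v$ the orientation $(1,1,v)$, and give $C_*$ the orientation $(-1,\dots,-1)$. A point of $C_*$ and a point of $C_v$ differ in both of the first two coordinates. These cells therefore form a separated system.

On $C=\bigcup_vC_v$ define

$$T(x)=\frac{x_1+x_2-2(1-s)}{s}+S_v(x_3,\dots,x_d),\qquad x\in C_v.$$

The first term lies in $(0,2]$. By disjointness of the $D_v$ and by (5),

$$\mu(C)\le s^2=\frac q8,\qquad \mu\{x\in C:0<T(x)\le7\}\ge\frac{s^2}{3}=\frac q{24}. \tag{8}$$

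For $x\in C$ and $y\in O(x)$, inequality (4) gives

$$T(y)-T(x)\ge\frac{|y_1-x_1|+|y_2-x_2|}{s}+\sum_{i\ge3}|y_i-x_i|.$$

The formula for the volume of a simplex then yields, for any $\delta>0$,

$$\mu\{y\in O(x):T(y)\le T(x)+\delta\}\le V:=\frac{s^2\delta^d}{d!}. \tag{9}$$

*Step 2: The models.* Put $J=\lfloor q/(72c)\rfloor\ge q/(144c)$ and $\delta=7/J\le1008c/q$. For $j=1,\dots,J$, let

$$R_j=\{x\in C:(j-1)\delta<T(x)\le j\delta\},$$

$$A_j=\{x\in C:T(x)>(j-1)\delta\}\ \cup\ \big([0,t_j]^2\times[0,1]^{d-2}\big).$$

Choose $t_j\in[0,3/4]$ so that $\mu(A_j)=q+c$. This is possible because $\mu(C)<q+c<9/16$. Both $A_j$ and $A_j\setminus R_j$ are admissible.

By (9) and Lemma 2.2, a procedure with 100% coverage applied to $h_{A_j}$ almost surely makes at least

$$m_j=\frac{\mu(R_j)-2c}{V}$$

runs in $R_j$.

*Step 3: Counting.* We have $2cJ\le q/36$, and $d!\ge3(d/e)^d$ for $d\ge2$. With (8), these give

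$$\sum_{j=1}^Jm_j\ge\frac{q/24-q/36}{V}=\frac{d!}{9\delta^d}\ge\frac13\Big(\frac{dq}{1008\,e\,c}\Big)^d\ge\Big(\frac{dq}{5000c}\Big)^d. \tag{10}$$

The last step uses $(5000/(1008e))^2>3$.

A fixed design uses the same points for every $j$, and the $R_j$ are disjoint. So (10) bounds its size from below.

For an adaptive procedure, choose $j$ to maximize $m_j$. This choice does not depend on the procedure. The maximum is at least $1/J\ge c/q$ times the sum in (10). □

### 3.2 Arbitrary Tolerances and Integration

The growth in $d$ persists however loose the tolerance is. For instance, it holds for deciding with certainty whether a line-monotone event has probability below 1% or above 99%.

**Theorem 3.2:** For every $r\in(0,1)$ and $0<c<q$, there is $\kappa=\kappa(r,c)>0$ such that $N^{\rm ad}\ge(\kappa d)^d$ for all $d\ge1$.

**Proof:** Let $\eta=(q-c)/2$. Choose $\theta$ close to $1$, $a$ small and $b$ large, so that $\alpha\ge1-\eta$. Apply Lemma 3.1 with $k=d$, and put

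$$A=\bigcup_v\big(D_v\cap\{S_v>0\}\big),\qquad A'=\bigcup_v\big(D_v\cap\{S_v\ge H\}\big).$$

These sets are admissible. By (5), $\mu(A)\ge1-\eta\ge q+c$ and $\mu(A')\le\eta$. By (4), Lemma 2.2 applies with $V=H^d/d!$. It gives

$$N^{\rm ad}\ge\frac{\eta\,d!}{H^d}\ge\Big(\frac{\eta d}{eH}\Big)^d,$$

and $H$ does not depend on $d$. □

**Theorem 3.3:** Let $e_N$ be the least worst-case error of a deterministic, possibly adaptive, rule that integrates line-monotone functions $f:Q\to[0,1]$ from $N\ge1$ values. Then

$$\min\Big\{\frac1{24},\frac{dN^{-1/d}}{720}\Big\}\le e_N\le\min\Big\{\frac12,\ dN^{-1/d}\Big\}.$$

**Proof:** For the upper bound, use either the constant $1/2$ or the midpoint rule with $\lfloor N^{1/d}\rfloor$ points per axis. In the second case, apply Lemma 2.1(a) to the sets $\{f>y\}$ and integrate over $y$.

For the lower bound, apply Lemma 3.1 with $k=d$ and the values (7). Let $f=\min\{1,(S_v+5)^+/10\}$ on $D_v$, and let $f=0$ outside the cells. Let $\mathcal P$ be the set of points in the cells at which the rule evaluates $f$. With $\delta=\min\{5,dN^{-1/d}/6\}$, define

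$$g=\max\Big\{(f-\delta/10)^+,\ \max_{p\in\mathcal P}f(p)1_{O(p)}\Big\}.$$

Both $f$ and $g$ are nonnegative, vanish outside the cells, and are nondecreasing in the orientation of each cell. They are therefore line-monotone. Also $g\le f$, with equality at every evaluated point.

Suppose $x\in D_v$ and $0<S_v(x)<5$. Then $g(x)=f(x)-\delta/10$, unless some $p\in\mathcal P$ satisfies $x\in O(p)$ and $S_v(x)<S_v(p)+\delta$. By (4) and $d!\ge e(d/e)^d$, these exceptions have volume at most $N\delta^d/d!\le1/6$. By (5), $\int(f-g)\,d\mu\ge\delta/60$. The rule errs by at least $\delta/120$ on one of $f$ and $g$. □

**Remark:** Changes of direction are essential to these bounds. Suppose each input acts in a fixed direction, say increasing. Transform the inputs $X$ to have density $2\sin^2(\pi t)$, the density used for rounding by Kindler et al. (2008). Let $\psi$ be the square root of their joint density.

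Rounding $X$ to the midpoint grid of mesh $1/n$ gives a point between $X-\mathbf 1/(2n)$ and $X+\mathbf 1/(2n)$. Either shift changes the law of $X$ in total variation by at most

$$\frac1{2n}\Big\|\sum_i\partial_i\psi\Big\|_2=\frac{\pi\sqrt d}{2n}.$$

Rounding therefore changes the probability of an increasing event by at most this amount, and $(3\sqrt d/c)^d$ runs suffice for that subclass. Theorem 3.1 cannot be proved with models from it.

## 4 New Quantile Estimators

Theorem 3.1 leaves room for two improvements of (3): a factor of order $q$ per axis for tail quantiles, and one power of $c$ from adaptation. We obtain each of them separately.

**Theorem 4.1:** If $d\ge2$ and $0<c<q$, then

$$N^{\rm fix}\le\frac1q\Big(\frac{41dq}{c}\Big)^d.$$

**Proof:** Let $n=\lfloor3dq/c\rfloor+1$, so that $3d<n\le3.5\,dq/c$.

*Step 1: An infinite grid with small relative error.* Up to endpoints, partition $(0,1)$ into the intervals $(2^{-k-1},2^{-k})$, $k\ge1$, and their reflections about $1/2$. The length of each interval equals its distance from $\{0,1\}$. Cut each interval into $n$ equal pieces and move the mass of each piece to its midpoint. Call the resulting measure $\nu_1$.

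If the inner endpoint of a ray $I$ lies in one of these intervals, say $K$, then

$$|\nu_1(I)-|I||\le\frac{|K|}{2n}\le\frac{|I|}{2n}.$$

For all other rays the error is zero. Let $\nu=\nu_1^{\otimes d}$. By Lemma 2.1(b), every line-monotone $A$ satisfies

$$\Big(1-\frac d{2n}\Big)\mu(A)\le\nu(A)\le\Big(1+\frac dn\Big)\mu(A).$$

Apply this to $A$ if $r\le1/2$, and to its complement otherwise. Since $q+c\le2q$,

$$\mu(A)\ge r+c\ \Rightarrow\ \nu(A)\ge r+c-\frac{dq}n,\qquad \mu(A)\le r-c\ \Rightarrow\ \nu(A)\le r-c+\frac{dq}n. \tag{11}$$

*Step 2: Coarsening the small boxes.* Let $B$ range over the products of $d$ intervals of the partition, and let $w_B=\mu(B)$. With $\rho=2+\sqrt2$,

$$\sum_B\sqrt{w_B}=\Big(2\sum_{k\ge1}2^{-(k+1)/2}\Big)^d=\rho^d.$$

On $B$, the measure $\nu$ is a midpoint grid with $n$ points per axis. Put $t_B=\rho(\sqrt{w_B}/q)^{1/d}$. If $t_B\ge1$, keep this grid. If $t_B<1$, replace it by the midpoint grid with $m_B=\lfloor nt_B\rfloor$ points per axis and the same total mass, or delete it if $m_B=0$.

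The number of atoms of the resulting measure $\nu'$ is at most

$$\sum_B(nt_B)^d=\frac{(\rho^2n)^d}{q}\le\frac1q\Big(\frac{41dq}c\Big)^d.$$

Let $A$ be line-monotone and let $t_B<1$. If $m_B\ge1$, Lemma 2.1(a), rescaled to $B$, shows that the mass of $A\cap B$ changes by at most $dw_B/m_B$. If $m_B=0$, it changes by at most $w_B$. In both cases the change is at most

$$\frac{2dw_B}{nt_B}\le\frac{2dw_B}{nt_B^d}=\frac{2dq}{n}\cdot\frac{\sqrt{w_B}}{\rho^d}.$$

Summing over $B$ gives $|\nu'(A)-\nu(A)|\le2dq/n$. Together with (11) and $3dq/n<c$, this proves (2) for $\nu'$. □

**Theorem 4.2:** If $d\ge2$ and $0<c<q$, then $N^{\rm ad}\le3c(8d/c)^d$.

**Proof:** See Appendix.

**Corollary 4.1:** Let $d\ge2$ and $0<c\le q/72$.

(a) Both $(N^{\rm fix})^{1/d}$ and $(N^{\rm ad})^{1/(d-1)}$ lie between two positive multiples of $d/c$, with constants depending only on $r$.

(b) If $q\ge2^{-d}$, then $dq/(5000c)\le(N^{\rm fix})^{1/d}\le82\,dq/c$.

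(c) If $c\ge2^{-d}$, then $dq/(10000c)\le(N^{\rm ad})^{1/d}\le82\,dq/c$.

**Proof:** Theorems 3.1 and 4.2 can be written as

$$\frac{d}{5000}\Big(\frac{dq}{5000c}\Big)^{d-1}\le N^{\rm ad}\le24d\Big(\frac{8d}c\Big)^{d-1}.$$

This gives the adaptive part of (a). The fixed-design part follows from Theorem 3.1 and (3). Parts (b) and (c) follow from Theorems 3.1 and 4.1 and from $N^{\rm ad}\le N^{\rm fix}$. □

## 5 Application: Value-at-Risk

Changes of direction are common in portfolio models. A foreign position is worth the exchange rate times its net local value, and that value may have either sign. The estimators of Section 4 apply to line-monotone models with arbitrary independent inputs. Inverse c.d.f. transformations preserve line-monotonicity, and the estimators evaluate only interior points of $Q$.

Consider $d=500$ risk factors, level $r=0.999$ and tolerance $c=10^{-5}$. Jin and Fu's condition calls for more than $10^8$ points per axis. Theorem 4.1 lowers the effective number $N^{1/d}$ to at most $2.1\times10^6$. Theorem 3.1 shows that every procedure with 100% coverage on the line-monotone class needs at least $10^{498}$ runs on some model.

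In contrast, under (1), Chernoff's bound limits the failure probability of the sample quantile of $N$ independent runs to $2\exp(-Nc^2/(4q))$. In this example, $10^9$ runs bring it below $10^{-10}$. The cost lies almost entirely in removing the last chance of failure.

## 6 Conclusions

For line-monotone models, the factor $d^d$ in Jin and Fu's run count is a necessary cost of 100% coverage. At a fixed level, with $d\ge2$ and $c\le q/72$, other fixed designs can improve only the constant per axis. Beyond that, adaptation lowers the exponent from $d$ to $d-1$ and no further.

We have not optimized the constants, and the best constant per axis remains undetermined. Our bounds also do not settle the dependence on $q$ outside the ranges in Corollary 4.1(b) and (c). The lower bounds concern the full line-monotone class and do not carry over to models with fixed directions.

## 7 Appendix

**Proof of Theorem 4.2:** We use block refinement, in the manner of the selection algorithm for sorted matrices of Frederickson and Johnson (1984).

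Choose $n=2^L$ with $d/c<n\le2d/c$. By Section 2.2, it suffices to find the $k$th smallest value of $h$ on the midpoint grid with $n$ points per axis, where $k=\lceil rn^d\rceil$.

At level $\ell=0,\dots,L$, divide the grid into $2^{\ell d}$ cubical blocks, each with $w=(n/2^\ell)^d$ points. A line-monotone function attains its minimum and maximum over a block at corners, as one sees by moving one coordinate at a time.

Let $y_\ell^-$ be the $k$th smallest value after every entry is replaced by the minimum of its block. Define $y_\ell^+$ in the same way with maxima. The intervals $[y_\ell^-,y_\ell^+]$ are nested, contain the desired value, and reduce to it at level $L$. We stop when $y_\ell^-=y_\ell^+$. Otherwise, call a block *live* if its minimum is below $y_\ell^+$ and its maximum is above $y_\ell^-$.

*There are few live blocks.* A block that meets both a line-monotone set and its complement has an edge with one endpoint in each. The edges of the level-$\ell$ blocks lie on at most

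$$\beta_\ell=d\,2^{(\ell+1)(d-1)}$$

axis-parallel lines. Edges on the same line are disjoint, and the indicator of the set changes at most once on that line. Hence the set splits at most $\beta_\ell$ blocks.

Fewer than $k/w$ blocks have maximum below $y_\ell^+$. Applying the preceding observation to $\{h<y_\ell^+\}$, fewer than $k/w+\beta_\ell$ blocks have minimum below $y_\ell^+$.

Similarly, at least $k/w$ blocks have minimum at most $y_\ell^-$, so at least $k/w-\beta_\ell$ have maximum at most $y_\ell^-$. These last blocks have minimum below $y_\ell^+$ and are not live. Subtracting, at most $2\beta_\ell$ blocks are live.

*Only live blocks need refinement.* A block that is not live lies wholly in $\{h\le y_\ell^-\}$ or wholly in $\{h\ge y_\ell^+\}$. Its descendants keep this classification, because the intervals are nested.

Truncating all values to $[y_\ell^-,y_\ell^+]$ does not change $y_{\ell+1}^\pm$, and it makes $h$ a known constant on each block that is not live. We can therefore compute $y_{\ell+1}^\pm$ and classify the next level by evaluating only the corners of the children of live blocks. This takes at most $4^d$ runs per live block.

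Level $0$ takes $2^d$ runs. Since $d\ge2$, the total is at most

$$2^d+\sum_{\ell=0}^{L-1}2\beta_\ell\,4^d\le2^d+4d\,4^dn^{d-1}\le5d\,4^d\Big(\frac{2d}c\Big)^{d-1}\le3c\Big(\frac{8d}c\Big)^d.\qquad\square$$
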